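\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\w}{\omega_0}
\newcommand{\ve}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle_*}

\begin{document}

\title{A Short Proof of the Sharp Convergence Rate for the Asynchronous Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Zhu and Ying [arXiv:2001.09126] for the stochastic modified equation of asynchronous stochastic gradient descent (ASGD) with a perturbed quadratic loss. It consists of one scalar energy estimate, one commutator identity and Duhamel's formula. No Lyapunov functional is constructed. Two points in the original statement need repair. The rate listed there is too large by a factor of two, and we prove the optimal one. The original hypothesis admits only the zero perturbation, and we use a weaker one that admits all small compactly supported perturbations.
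\end{abstract}

\section{Introduction}

Large learning problems are often trained by many workers that share one parameter vector. In \emph{asynchronous stochastic gradient descent} (ASGD) no worker waits for the others. This removes idle time, but a gradient may be out of date when it is applied, and one would like to know what the delay costs.

The discrete algorithm has been studied with the tools of optimization, for instance in \cite{Hogwild,MZHR}. A second approach, begun for SGD by Li, Tai and E \cite{LTE}, replaces the iteration by a stochastic differential equation (SDE). An, Lu and Ying \cite{ALY} derived such an equation for ASGD. Zhu and Ying \cite{ZY} then estimated how fast its density approaches the steady state when the loss is a perturbed quadratic. Since the diffusion is degenerate, they use hypocoercivity \cite{Villani}. They differentiate a Lyapunov functional with a mixed term, choose its coefficients by a matrix inequality of Arnold and Erb \cite{AE}, and bound the perturbation separately in each of its three parts.

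For an exactly quadratic loss the equation is of Ornstein--Uhlenbeck type and is well understood. Monmarch\'e \cite{M1} found the optimal decay by differentiating along time-dependent directions. Arnold, Schmeiser and Signorello \cite{ASS} showed that the norm of the propagator equals that of the drift ODE, and \cite{AEW} gives the corresponding bound for the gradient. Nonlinear drifts are treated in \cite[Section 7]{AE} and \cite{AT}, where the steady state is an explicit Gibbs measure, and by coupling in \cite{M2}. Those results measure convergence relative to the steady state or in Wasserstein distance, whereas \cite{ZY} uses a fixed Gaussian weight that is not stationary.

This note starts from a classical fact: the gradient commutes with an Ornstein--Uhlenbeck semigroup up to the exponential of the drift matrix (see \cite{BGL} for the reversible case and compare \cite{M1}). We use this commutation with the \emph{perturbed} generator in place of the Ornstein--Uhlenbeck one. The error is then bounded by the gradient itself, so the usual argument for bounded perturbations of a semigroup \cite[Section 3.1]{Pazy} applies. In summary:
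\begin{itemize}
\item The mixed term, the matrix inequality and the separate estimates in $x$ and $v$ are not needed. The three damping regimes enter only through the exponential of a $2\times2$ matrix.
\item The proof works under a weaker hypothesis than that of \cite{ZY}, which as written forces the loss to be quadratic. See Remark \ref{rmk:hyp}.
\item The rate is the spectral gap of the drift matrix, as in the proof in \cite{ZY}. The values listed in the statement there are twice this gap, and with them the statement is false. See Remark \ref{rmk:rate}.
\end{itemize}

Section \ref{sec:model} recalls the model, and Section \ref{sec:main} states the theorem and explains the idea. Section \ref{sec:proof} proves it from three short calculations, which are carried out in Appendix \ref{apdx}.

\section{PDE for the probability density function of ASGD}
\label{sec:model}

Let $f$ be a loss function on $\R^d$, let $\eta$ be the learning rate, and suppose that the delays are geometric with staleness rate $\kappa\in(0,1)$. The model of \cite{ALY,ZY} is
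\[
d\Theta_t=Y_t\,dt+\tau\,dB_t,\qquad dY_t=-\nabla f(\Theta_t)\,dt-\gamma Y_t\,dt,
\]
where $\gamma=\sqrt{(1-\kappa)/\eta}$ and $\tau>0$ is constant. The loss is a perturbed quadratic,
\[
\nabla f(\theta)=\w^2\theta+\ve(\theta),\qquad \w>0 .
\]
Put $x=y$, $v=-\w^2\theta-\gamma y$ and $\beta=2\gamma/(\tau^2\w^4)$. In these variables the density $g(t,x,v)$ solves
\begin{equation}\label{eq:g}
\partial_tg+v\cdot\nabla_xg-\w^2x\cdot\nabla_vg
=\gamma\nabla_v\cdot\Big(vg+\frac1\beta\nabla_vg\Big)+\ve\cdot(\nabla_xg-\gamma\nabla_vg).
\end{equation}
Here and below $\ve$ is evaluated at $\theta=-(v+\gamma x)/\w^2$.

\section{Main results and proof sketch}
\label{sec:main}

Let $M$ be the probability density proportional to $e^{-\beta(\w^2|x|^2+|v|^2)/2}$. For scalar or vector functions write
\[
\ip{u}{\phi}=\int u\cdot\phi\;M\,dx\,dv,\qquad \nm{u}^2=\ip uu .
\]
The spaces $L^2$ and $H^1$ carry the weight $M$, and means are taken with respect to $M$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

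If $F$ is the steady state of \eqref{eq:g}, the fluctuation $h=(g-F)/M$ has mean zero and solves
\begin{equation}\label{eq:h}
\partial_th=Ah,\qquad A=-T+L+R,
\end{equation}
where
\begin{gather*}
T=v\cdot\nabla_x-\w^2x\cdot\nabla_v,\qquad L=\gamma\big(\beta^{-1}\Delta_v-v\cdot\nabla_v\big),\\
R=\ve\cdot(\nabla_x-\gamma\nabla_v)-\beta\,\ve\cdot(\w^2x-\gamma v).
\end{gather*}

We use the coordinates $z=(p,q)=\sqrt\beta\,(\w x,v)$, in which $M\,dx\,dv$ is the standard Gaussian measure on $\R^{2d}$. From now on $\nabla=\nabla_z$. The adjoint of $\partial_j$ is $\partial_j^*=z_j-\partial_j$, and we write $\nabla^*=z-\nabla$. Set
\begin{equation}\label{eq:Qb}
Q=\begin{pmatrix}0&-\w I_d\\ \w I_d&\gamma I_d\end{pmatrix},\qquad
b=\sqrt\beta\begin{pmatrix}\w\,\ve(\theta)\\-\gamma\,\ve(\theta)\end{pmatrix},\qquad
\text{where }\ \theta=-\frac{\gamma p+\w q}{\sqrt\beta\,\w^3}.
\end{equation}
Then $L-T=\gamma\Delta_q-z\cdot Q\nabla=-\nabla^*\cdot Q\nabla$ and $R=-b\cdot\nabla^*$. The chain rule gives $\nabla\cdot b=0$. Hence
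\begin{equation}\label{eq:A}
Au=-\nabla^*\cdot Q\nabla u-b\cdot\nabla^*u,\qquad
\ip{Au}{\phi}=-\ip{Q\nabla u+bu}{\nabla\phi}.
\end{equation}
For bounded $\ve$, the second formula makes $A$ a bounded map from $H^1$ to its dual. A \emph{solution} of \eqref{eq:h} is a function $h\in C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1)$ such that
\begin{equation}\label{eq:weak}
\ip{h(t)}{\phi}=\ip{h(0)}{\phi}+\int_0^t\ip{Ah(s)}{\phi}\,ds\qquad(t\ge0,\ \phi\in H^1).
\end{equation}
This is less regularity than the calculations in \cite{ZY} use.

\begin{assumption}\label{as}
The function $\ve$ is $C^1$, and there is $\epsilon_0\in[0,1]$ such that for all $\theta\in\R^d$,
\[
|\ve(\theta)|\le\epsilon_0,\qquad d\,|D\ve(\theta)|\le\epsilon_0,\qquad \ve(\theta)\cdot\theta\le\epsilon_0 .
\]
\end{assumption}

For example, this holds for $f=\frac12\w^2|\theta|^2+s\varphi(\theta)$ with $\varphi\in C^2_c(\R^d)$ and $s$ small, with $\epsilon_0=O(|s|)$.

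\begin{theorem}\label{thm}
Let Assumption \ref{as} hold, and fix any constants $C,\hat C$ with $C>\hat C^2$. Let $h$ be a solution of \eqref{eq:h} whose initial value has mean zero and satisfies
\[
H(0):=\nm{\nabla_xh(0)}^2+C\nm{\nabla_vh(0)}^2+2\hat C\ip{\nabla_xh(0)}{\nabla_vh(0)}<\infty .
\]
Then for all $t\ge0$,
\[
\nm{h(t)}^2\le C_0\,e^{-2(\mu-\epsilon)t}H(0),\qquad \epsilon=C_1\epsilon_0,
\]
where
\begin{equation}\label{eq:mu}
\mu=\begin{cases}
\gamma/2&\text{if }\gamma<2\w,\\[2pt]
\big(\gamma-\sqrt{\gamma^2-4\w^2}\,\big)/2&\text{if }\gamma>2\w,\\[2pt]
\gamma/2-\delta,\ \text{ for any }\delta>0,&\text{if }\gamma=2\w.
\end{cases}
\end{equation}
In terms of the constants $a,c,K$ of Proposition \ref{prop}, which do not depend on $d$,
\[
C_1=a+Kc,\qquad C_0=\frac{K^2(1+C)}{\beta\min\{1,\w^2\}\,(C-\hat C^2)} .
\]
\end{theorem}

\begin{remark}\label{rmk:hyp}
\textbf{Why does this cover the setting of Zhu and Ying?}
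When $\gamma\ne2\w$, the constants chosen in \cite[Theorem 3.2]{ZY} satisfy $C-\hat C^2=|\w^2-\gamma^2/4|>0$, so they are allowed here. When $\gamma=2\w$, only the existence of $C,\hat C$ is asserted there.

Assumption 3.1 of \cite{ZY} bounds by $\epsilon_0$, uniformly in $(x,v)$, the components of $\ve$, the entries of $d\,D\ve$, and $|\ve\cdot x|$ and $|\ve\cdot v|$, among other quantities. Since $\w^2\,\ve\cdot\theta=-\ve\cdot v-\gamma\,\ve\cdot x$, it gives our three bounds term by term, with $\epsilon_0$ multiplied by $\max\{d,(1+\gamma)/\w^2\}$.

In fact it gives much more. For fixed $\theta$ the variable $x$ still ranges over $\R^d$, so $\ve(\theta)\cdot x$ is bounded only if $\ve(\theta)=0$. Under the hypothesis of \cite{ZY}, Theorem \ref{thm} therefore holds with $\epsilon=0$, and a fortiori with the particular $\epsilon$ displayed there. Our proof makes no use of this degeneracy.
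\end{remark}

\begin{remark}\label{rmk:rate}
\textbf{Can the rate be larger?}
Let $\mu_0$ be the least real part of an eigenvalue of $Q$, that is, of a root of $\lambda^2-\gamma\lambda+\w^2$. This is the definition of the rate in \cite[(4.7)]{ZY}, and it gives \eqref{eq:mu} with $\delta=0$. The list \cite[(3.6)]{ZY} has $2\mu_0$ in its place.

No rate above $\mu_0$ is possible. Take $\ve=0$, so that $F=M$, and put $m(t)=e^{-tQ}m_0$. The function $u=e^{z\cdot m-|m|^2/2}$ satisfies
\[
\partial_tu=-\big((z-m)\cdot Qm\big)u=Au .
\]
Thus $g=uM$ is a probability density solving \eqref{eq:g}. Its fluctuation $h=u-1$ has $H(0)<\infty$ and
\[
\nm{h(t)}^2=e^{|m(t)|^2}-1\ge|m(t)|^2 .
\]
Let $m_0\neq0$ be the real part of an eigenvector whose eigenvalue $\lambda$ has real part $\mu_0$. Then $|m(t)|=e^{-\mu_0t}|m_0|$ whenever $t\operatorname{Im}\lambda\in2\pi\mathbb Z$, hence for arbitrarily large $t$. Since $\ve=0$ is admissible for every $\epsilon_0$, the listed values must be halved. The learning rate threshold $\eta=(1-\kappa)/(4\w^2)$ found in \cite{ZY} is the condition $\gamma=2\w$ and is unaffected.
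\end{remark}

The idea of the proof is as follows. Differentiating \eqref{eq:h} gives
\[
\partial_t\nabla h=(A-Q)\nabla h+r(h),\qquad \nm{r(h)}\lesssim\epsilon_0\nm{\nabla h}.
\]
The scalar operator $A$ acts on each component of $\nabla h$ separately, so it commutes with the constant matrix $Q$, whatever $\ve$ is. Therefore
\[
e^{t(A-Q)}=e^{-tQ}e^{tA}.
\]
The first factor supplies all the decay. For the second we only need growth at most $e^{O(\epsilon_0)t}$, and the degeneracy of the diffusion is no obstacle to that. Duhamel's formula then takes care of $r(h)$.

\section{Proof of Theorem \ref{thm}}
\label{sec:proof}

Let $\Pi_n$ be the orthogonal projection in $L^2$ onto the polynomials of degree at most $n$. We use three standard consequences of the Hermite expansion \cite{BGL}: polynomials are dense in $H^1$; $\nabla\Pi_n=\Pi_{n-1}\nabla$ on $H^1$; and $\nm u\le\nm{\nabla u}$ if $u\in H^1$ has mean zero (the Poincar\'e inequality).

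The proposition below makes the three ingredients of the sketch precise. It is proved in Appendix \ref{apdx}.

\begin{proposition}\label{prop}
Let Assumption \ref{as} hold, let $u$ be a polynomial, and put $\sigma=\sqrt{\w^2+\gamma^2}$.
\begin{itemize}
\item[(a)] $\ip{Au}{u}\le a\epsilon_0\nm u^2$, where
$\displaystyle a=\frac{\beta\w^4}{2\gamma}+\frac{\sigma^2}{2\gamma\w^2}+\frac{\beta\sigma^4}{4\gamma^3}$.
\item[(b)] If $u$ has mean zero, then $\nabla Au=(A-Q)\nabla u+r(u)$ with $\nm{r(u)}\le c\epsilon_0\nm{\nabla u}$, where $c=2\sigma^2/\w^3+\sqrt\beta\,\sigma$.
\item[(c)] $|e^{-tQ}|\le Ke^{-\mu t}$ for $t\ge0$, where $K=1+(\gamma+2\w)/\sqrt{|\gamma^2-4\w^2|}$ if $\gamma\ne2\w$, and $K=1+\gamma/\delta$ if $\gamma=2\w$.
\end{itemize}
\end{proposition}

\paragraph{The proof of Theorem \ref{thm}.}
We first argue on polynomials, where every exponential is that of a finite matrix. Let $A_n$ be the restriction of $\Pi_nA$ to the polynomials of degree at most $n$. By (a), $e^{tA_n}$ has norm at most $e^{a\epsilon_0t}$. For $n\geq1$ set $h_n(t)=e^{tA_n}\Pi_nh(0)$. It has mean zero, because $\ip{Au}{1}=0$ by \eqref{eq:A}. By (b),
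\[
\partial_t\nabla h_n=\Pi_{n-1}\nabla Ah_n=(A_{n-1}-Q)\nabla h_n+\Pi_{n-1}r(h_n).
\]
Since $A_{n-1}$ and $Q$ commute, (c) shows that $e^{t(A_{n-1}-Q)}=e^{-tQ}e^{tA_{n-1}}$ has norm at most $Ke^{-(\mu-a\epsilon_0)t}$. By Duhamel's formula, $\psi(t)=e^{(\mu-a\epsilon_0)t}\nm{\nabla h_n(t)}$ satisfies
\[
\psi(t)\le K\nm{\nabla h(0)}+Kc\epsilon_0\int_0^t\psi(s)\,ds .
\]
The Poincar\'e and Gronwall inequalities give, with $\epsilon=(a+Kc)\epsilon_0$,
\begin{equation}\label{eq:decay}
\nm{h_n(t)}\le\nm{\nabla h_n(t)}\le Ke^{-(\mu-\epsilon)t}\nm{\nabla h(0)} .
\end{equation}

Letting $n\to\infty$ is the routine Galerkin argument. Fix $t_0>0$. By \eqref{eq:decay}, a subsequence of $h_n$ converges weakly in $L^2(0,t_0;H^1)$ to some $\tilde h$, which obeys \eqref{eq:decay} for almost every $t$. Each $h_n$ satisfies \eqref{eq:weak} for polynomials $\phi$ of degree at most $n$. So $\tilde h$ satisfies \eqref{eq:weak} for almost every $t$, with initial value $h(0)$. Now recall Lions' lemma \cite[Chapter III, Lemma 1.2]{Temam}: if $w\in L^2(0,t_0;H^1)$ and $\partial_tw\in L^2(0,t_0;(H^1)')$, then $w$ has a version continuous in $L^2$, and $\frac d{dt}\nm w^2=2\ip{\partial_tw}{w}$. Apply it to $w=h-\tilde h$. Since (a) extends to $H^1$ by density, $\frac d{dt}\nm w^2\le2a\epsilon_0\nm w^2$, and $w(0)=0$. Hence $h=\tilde h$, and by continuity
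\[
\nm{h(t)}\le Ke^{-(\mu-\epsilon)t}\nm{\nabla h(0)}\qquad\text{for all }t\ge0 .
\]

Finally, the least eigenvalue of the positive definite matrix $\left(\begin{smallmatrix}1&\hat C\\ \hat C&C\end{smallmatrix}\right)$ is at least its determinant divided by its trace. Therefore
\[
\nm{\nabla h(0)}^2=\frac{\nm{\nabla_xh(0)}^2}{\beta\w^2}+\frac{\nm{\nabla_vh(0)}^2}{\beta}
\le\frac{(1+C)\,H(0)}{\beta\min\{1,\w^2\}\,(C-\hat C^2)},
\]
which completes the proof. \qed

\begin{remark}
\textbf{Does the steady state exist?}
This is taken for granted in \cite{ZY}, and for $\epsilon<\mu$ it follows from \eqref{eq:decay}. The function $A1=-b\cdot z$ lies in $H^1$ and has mean zero. So $u_n=1+\int_0^\infty e^{tA_n}\Pi_nA1\,dt$ is bounded in $H^1$, has mean one, and satisfies $A_nu_n=0$. Any weak limit point $u$ gives a stationary solution $F=uM$ of unit mass. By Theorem \ref{thm} it is the only one with $F/M\in H^1$.
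\end{remark}

\appendix
\section{The proof of Proposition \ref{prop}}
\label{apdx}

\noindent(a) We have $Q\nabla u\cdot\nabla u=\gamma|\nabla_qu|^2$ and $\nabla^*\cdot b=b\cdot z$. So \eqref{eq:A} gives
\[
\ip{Au}{u}=-\gamma\nm{\nabla_qu}^2-\tfrac12\ip{b}{\nabla(u^2)}
=-\gamma\nm{\nabla_qu}^2-\tfrac12\ip{b\cdot z}{u^2}.
\]
Under the hypothesis of \cite{ZY}, $b\cdot z=\beta\,\ve\cdot(\w^2x-\gamma v)$ is $O(\epsilon_0)$ and one could stop here. Under Assumption \ref{as}, eliminate $p$ by \eqref{eq:Qb}:
\[
-b\cdot z=\frac{\beta\w^4}{\gamma}\,\ve\cdot\theta+\frac{\sqrt\beta\,\sigma^2}{\gamma}\,\ve\cdot q .
\]
Gaussian integration by parts replaces $(\ve\cdot q)u^2$ by $\nabla_q\cdot(\ve u^2)$, and $\nabla_q\cdot\ve=-\operatorname{tr}D\ve/(\sqrt\beta\,\w^2)$. Thus $\ip{Au}{u}$ is the mean of
\[
\Big(\frac{\beta\w^4}{2\gamma}\,\ve\cdot\theta-\frac{\sigma^2}{2\gamma\w^2}\operatorname{tr}D\ve\Big)u^2
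+\Big(\frac{\sqrt\beta\,\sigma^2}{\gamma}\,u\,\ve\cdot\nabla_qu-\gamma|\nabla_qu|^2\Big).
\]
Completing the square bounds the second bracket by $\beta\sigma^4|\ve|^2u^2/(4\gamma^3)$. Each of $\ve\cdot\theta$, $|\operatorname{tr}D\ve|$ and $|\ve|^2$ is at most $\epsilon_0$, which proves (a).

\medskip
\noindent(b) Differentiate the first formula in \eqref{eq:A} and use $\partial_j\partial_i^*=\partial_i^*\partial_j+\delta_{ij}$. This gives
\[
\nabla Au=A\nabla u-Q\nabla u+r(u),\qquad r(u)=-(Db)^\top\nabla^*u-bu .
\]
The same relation and the Poincar\'e inequality give
\[
\nm{\nabla^*u}^2=\nm{\nabla u}^2+2d\nm u^2\le(2d+1)\nm{\nabla u}^2\le4d^2\nm{\nabla u}^2 .
\]
By \eqref{eq:Qb}, $|Db|=\sigma^2|D\ve|/\w^3\le\sigma^2\epsilon_0/(d\,\w^3)$ and $|b|\le\sqrt\beta\,\sigma\epsilon_0$. The bound on $r(u)$ follows.

\medskip
\noindent(c) Let $N=Q-\frac\gamma2I$ and $\nu=\sqrt{\gamma^2/4-\w^2}$, with $\operatorname{Re}\nu\ge0$. Then $N^2=\nu^2I$ and $|N|\le\w+\gamma/2$. If $\nu\ne0$, then
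\[
e^{-tQ}=e^{-\gamma t/2}\Big(\cosh(\nu t)\,I-\frac{\sinh(\nu t)}{\nu}\,N\Big).
\]
Both hyperbolic functions have modulus at most $e^{t\operatorname{Re}\nu}$, and $\mu=\gamma/2-\operatorname{Re}\nu$, so (c) follows. If $\nu=0$, then $e^{-tQ}=e^{-\gamma t/2}(I-tN)$ and $|I-tN|\le1+\gamma t\le(1+\gamma/\delta)e^{\delta t}$. \qed

\end{document}
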